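# Approximation by MLP neural networks with totally positive activation functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maiorov and Pinkus constructed an analytic increasing sigmoid for which $3n$ hidden units approximate every sum of $n$ ridge functions arbitrarily well. We ask whether the strong shape properties of the logistic function rule this out. They do not, but they determine the number of units needed. If the derivative of an analytic sigmoid is required to be bell-shaped, then the least possible number is exactly $2n$. If it is required to be totally positive, then the least possible number is exactly $3n$. In one variable, two totally positive units produce at most two sign changes, while three can approximate every continuous function.

*Keywords:* Multilayer feedforward perceptron model; Ridge functions; Total positivity; Pólya frequency functions; Lower bounds

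## 1. Introduction

The subject of this paper is the effect of the shape of the activation function on the multilayer feedforward perceptron (MLP) model. With one hidden layer of $N$ units, the outputs of this model form the set

$$\mathcal N_N(\sigma)=\Big\{\sum_{i=1}^N c_i\sigma(\mathbf w^i\cdot\mathbf x-\theta_i):\ c_i,\theta_i\in\mathbb R,\ \mathbf w^i\in\mathbb R^d\Big\}.$$

We compare it, in the uniform norm on the unit ball $B^d$, with the set of sums of $n$ ridge functions

$$M_n=\Big\{\sum_{i=1}^n g_i(\mathbf u^i\cdot\mathbf x):\ \|\mathbf u^i\|_2=1,\ g_i\in C[-1,1]\Big\}.$$

Let $\nu_n(\sigma)$ be the least $N$ for which $M_n$ lies in the closure of $\mathcal N_N(\sigma)$, with $\nu_n(\sigma)=\infty$ if there is no such $N$. By a *sigmoid* we mean a strictly increasing function with limits $0$ at $-\infty$ and $1$ at $+\infty$.

In [13] Maiorov and Pinkus found a $C^\infty$ sigmoid with $\nu_n\le n+d+1$ and an analytic sigmoid with $\nu_n\le3n$. They concluded that analyticity, monotonicity and sigmoidality do not exclude pathological behaviour. Their functions, however, carry a small copy of each member of a dense sequence, and so have nothing like the shape of the logistic function. Does the conclusion survive when we insist on that shape?

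There are two classical ways to make this precise. We call a smooth sigmoid *bell-shaped* if, for every $k\ge1$, $\sigma^{(k)}$ tends to zero at $\pm\infty$ and has exactly $k-1$ sign changes. We call it *totally positive* if $\Lambda=\sigma'$ is a Pólya frequency (PF) density, that is, if $\det(\Lambda(x_i-y_j))\ge0$ whenever $x_1<\dots<x_k$ and $y_1<\dots<y_k$. By Schoenberg's theorem [15], the PF densities are those for which

$$\widehat\Lambda(s):=\int_{\mathbb R}e^{-st}\Lambda(t)\,dt=e^{\gamma s^2+\delta s}\prod_k\frac{e^{a_ks}}{1+a_ks}\tag{1.1}$$

near the imaginary axis, where $\gamma\ge0$, $\delta$ and the $a_k$ are real, and $0<\gamma+\sum a_k^2<\infty$.

Totally positive sigmoids are bell-shaped (see [8]). They include the logistic function, the normal distribution function and the Gompertz function $\exp(-e^{-t})$. Total positivity is a severe restriction. By the variation diminishing property [7], a combination of $N$ translates of such a sigmoid has at most $N-1$ sign changes. The method of [13], which uses translates alone, is therefore unavailable.

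Our main result is that, for all $d\ge2$ and $n\ge1$,

$$\min_{\sigma\ \text{bell-shaped}}\nu_n(\sigma)=2n,\qquad\min_{\sigma\ \text{totally positive}}\nu_n(\sigma)=3n,\tag{1.2}$$

where both minima are over analytic sigmoids. Thus the bound $3n$ of [13] remains true under total positivity, and there it is best possible.

One consequence concerns the degree of approximation. For Sobolev classes of order $r$ in $L^2(B^d)$, the error of approximation from $M_n$ has order $n^{-r/(d-1)}$ [11]. For $n$ logistic units it is at least of order $(n\log n)^{-r/d}$ [12]. By (1.2), total positivity does not account for this gap.

Work since [13] has mostly sought simpler activation functions or smaller networks. Computable, almost monotone sigmoids are constructed in [4]. Elementary activation functions for deeper networks of fixed size are given in [19], analytic elementary ones in [9], and Sobolev norms are treated in [10]. In [2] the least total number of units is found when discontinuous activation functions are allowed.

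The closest results we know of on shape concern the VC dimension. Sontag [16] gave an analytic sigmoid for which two units have infinite VC dimension, and Anthony and Bartlett [1, Theorem 7.1] gave one which is in addition convex on the left and concave on the right. Both the hypothesis and the conclusion there are much weaker than ours. We borrow from these examples the idea of perturbing a function which satisfies a linear identity, and then using the identity to expose the perturbation.

In Section 2 we construct the activation functions. In Section 3 we prove the matching lower bounds. In Section 4 we deduce that the two hidden layer theorem of [13] also holds with a totally positive sigmoid.

## 2. Construction of $\sigma$

Let $\xi_0,\xi_1,\dots$ be independent exponential random variables of mean $1$. Fix an integer $K\ge1$. For a summable sequence $b=(b_k)_{k\ge0}$ of positive numbers, set

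$$Y_b=\sum_k b_k\xi_k,\qquad S_b(t)=\mathbb E\,(t-Y_b)_+^K.$$

Then $S_b$ vanishes for $t\le0$, and

$$\widehat S_b(s)=K!\,s^{-K-1}\prod_k(1+b_ks)^{-1},\qquad\operatorname{Re}s>0.\tag{2.1}$$

This transform decays rapidly on vertical lines, so $S_b\in C^\infty(\mathbb R)$. We will meet $S_b$ as a magnified piece of the left tail of a totally positive function.

**Proposition 1.** *For every polynomial $p$ and $\varepsilon>0$ there exist a sequence $b$ and real numbers $c_i,w_i,\theta_i$ such that*

$$\Big|p(x)-\sum_{i=1}^3c_iS_b(w_ix-\theta_i)\Big|<\varepsilon,\qquad x\in[-1,1].$$

**Proof.** Let $S$ be the function corresponding to $b_k=2^{-k}$, and define

$$(TF)(t)=F(t)+F'(t)-2^{-K}F(2t).$$

By (2.1), $\widehat S(s/2)=2^{K+1}(1+s)\widehat S(s)$. This says that $TS=0$.

Let $L$ be the degree of $p$, and let $v_0,\dots,v_L$ be real. For small $\eta$, put $b_k=2^{-k}+\eta v_k$ for $k\le L$ and $b_k=2^{-k}$ for $k>L$. The function $s/(1+2^{-k}s)$ is the Laplace transform of a finite signed measure $\mu_k$ on $[0,\infty)$, and

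$$\widehat S_b=\widehat S\prod_{k=0}^L(1+\eta v_k\widehat\mu_k)^{-1}.$$

Expanding in geometric series, we see that $S_b$ is the convolution of $S$ with a measure $\delta_0-\eta\sum v_k\mu_k+O(\eta^2)$ on $[0,\infty)$, the error being measured in total variation. Hence

$$\lim_{\eta\to0}\eta^{-1}TS_b=-\sum_{k=0}^Lv_ke_k,\qquad e_k:=T(\mu_k*S),\tag{2.2}$$

uniformly on bounded intervals. A direct calculation gives

$$\widehat e_k(s)=(1+s)\widehat S(s)\big(\widehat\mu_k(s)-\widehat\mu_k(s/2)\big)=(1+s)\widehat S(s)\,\frac{s/2}{(1+2^{-k}s)(1+2^{-k-1}s)}.$$

The last fraction has a pole at $-2^{k+1}$ which its predecessors lack. So the $e_k$ are linearly independent.

They are also analytic on $(0,\infty)$. To see this, note that $|1+z|\ge2^{-1/2}$ if $|\arg z|\le3\pi/4$, that $|1+z|\ge1$ if $|z|\ge2$, and that always $|1+z|\ge1-|z|$. Thus $\prod_{i\ge1}(1+2^{-i}s)^{-1}$ is bounded in the sector $|\arg s|\le3\pi/4$, and $\widehat e_k(s)=O(|s|^{-2})$ at infinity there. For $t>0$ we may therefore move the contour in the inversion formula to the rays $\arg(s-1)=\pm3\pi/4$. The resulting integral is holomorphic for $|\arg t|<\pi/4$.

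It follows that the Wronskian of $e_0,\dots,e_L$ is nonzero at some $t_0>0$. So their span contains functions $E_0,\dots,E_L$ with $E_i(t_0+y)=y^i+O(y^{L+1})$. If $p(x)=\sum p_ix^i$ and $E=\sum p_i\rho^{-i}E_i$, then

$$E(t_0+\rho x)=p(x)+O(\rho),\qquad x\in[-1,1].$$

Fix a small $\rho>0$, and choose the $v_k$ so that the limit in (2.2) is $E$. Next fix a small $\eta$. Then $\eta^{-1}(TS_b)(t_0+\rho x)$ is within $\varepsilon/2$ of $p(x)$. Finally replace $S_b'(t)$ by $(S_b(t+\tau)-S_b(t))/\tau$ with $\tau$ small. The result is a combination of $S_b(t)$, $S_b(t+\tau)$ and $S_b(2t)$, where $t=t_0+\rho x$. $\square$

Let $\mathcal A$ be the set of nonzero sequences $a=(a_k)_{k\ge1}\in\ell^2$ with nonnegative terms. It is open in a complete metric space, so Baire's theorem applies to it. Let $\sigma_a$ be the distribution function of $X_a=\sum a_k(\xi_k-1)$. Its density satisfies (1.1) with $\gamma=\delta=0$.

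**Theorem 2.** *For all $a$ in a dense $G_\delta$ subset of $\mathcal A$, the function $\sigma=\sigma_a$ is an entire, totally positive sigmoid, and the functions*

$$\sum_{i=1}^3c_i\sigma(w_ix-\theta_i)\tag{2.3}$$

*are dense in $C[-1,1]$. Consequently $\nu_n(\sigma)\le3n$ for all $n$ and $d$.*

**Proof.** We have $\mathbb E(X_a-X_{a'})^2=\|a-a'\|_2^2$, and each $\sigma_a$ is continuous. Hence $a\mapsto\sigma_a$ is continuous in the uniform norm. For a polynomial $p$ and $\varepsilon>0$, let $U(p,\varepsilon)$ be the set of $a$ for which some function (2.3) is at distance less than $\varepsilon$ from $p$. This set is open, and we claim that it is dense.

It suffices to approximate sequences $(a_1,\dots,a_K,0,0,\dots)$ with $a_1,\dots,a_K>0$. Let $F$ be the distribution function of $a_1\xi_1+\dots+a_K\xi_K$. It vanishes for $y\le0$, and $F(y)\sim Cy^K$ as $y\downarrow0$, for some $C>0$. Take $b$ from Proposition 1 for this $K$, and set

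$$a(\eta)=(a_1,\dots,a_K,\eta b_0,\eta b_1,\dots).$$

Let $m_\eta$ be the sum of the terms of $a(\eta)$. Since $Y_b\ge0$,

$$\frac{\sigma_{a(\eta)}(\eta t-m_\eta)}{C\eta^K}=\frac{\mathbb E\,F(\eta(t-Y_b))}{C\eta^K}\longrightarrow S_b(t)\qquad(\eta\downarrow0)$$

uniformly on bounded intervals. So $a(\eta)\in U(p,\varepsilon)$ for all small $\eta$, which proves the claim.

The sets $\{a:\sum a_k>j\}$ are also open and dense. Let $a$ belong to all of them, and to $U(p,1/j)$ for every $j$ and every $p$ with rational coefficients. Then the functions (2.3) are dense in $C[-1,1]$, and $\sum a_k=\infty$.

We show that $\Lambda=\sigma_a'$ is entire. If $z=-u+iv$ with $0\le u\le|v|$, then

$$|1+z|^2\ge1-2u+2u^2\ge e^{-2u}=|e^z|^2.$$

Apply this to the factors of (1.1) with $k>K$. For every large $K$ we obtain

$$|\widehat\Lambda(s)|\le C_K(1+|s|)^{-2}e^{(a_1+\dots+a_K)\operatorname{Re}s},\qquad\pi/2\le|\arg s|\le3\pi/4.$$

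As $\sum a_k=\infty$, the inversion contour can be moved to the rays $\arg s=\pm3\pi/4$ for every real $t$. The integral over these rays converges locally uniformly for all complex $t$. So $\sigma_a$ is entire. Being a distribution function, it is then strictly increasing.

The bound on $\nu_n$ follows by approximating each of the $n$ ridge functions separately. $\square$

**Remark.** The three weights used are $w,w,2w$, so a single dilation by $2$ is enough to overcome the variation diminishing property. Moreover, $\sigma$ may be chosen as close as we wish, uniformly on $\mathbb R$, to a translate of the Gompertz function (where $a_k=1/k$) or to the normal distribution function (start from $K$ terms equal to $K^{-1/2}$).

If we require only the bell shape, then one unit can be saved, and $\sigma$ can have the symmetry of the logistic function.

**Theorem 3.** *There is an entire bell-shaped sigmoid, with $\sigma(t)+\sigma(-t)=1$, for which the functions $c_1\sigma(w_1x-\theta_1)+c_2\sigma(w_2x-\theta_2)$ are dense in $C[-1,1]$. Consequently $\nu_n(\sigma)\le2n$ for all $n$ and $d$.*

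**Proof.** Let $\psi$ be measurable and supported in $[0,1]$, with $|\psi|\le1/2$. Put

$$f(t)=C\int_0^1ue^{-u|t|}e^{-u^2/2}(1+\psi(u))\,du,$$

where $C$ is chosen so that $\int f=1$. Note that $C\ge1/3$. Let $\sigma$ be the distribution function whose density is the convolution of $f$ with the standard normal density. It is entire and symmetric. Kwaśnicki [8, Theorem 3.7] proved that such a convolution is bell-shaped whenever the density $f$ is absolutely monotone on $(-\infty,0)$ and completely monotone on $(0,\infty)$, as it is here.

We have $\sigma(-t)=\mathbb E\,F(Z-t)$, where $Z$ is standard normal and $F$ is the distribution function of $f$. For $y\le0$,

$$F(y)=C\int_0^1e^{uy-u^2/2}(1+\psi(u))\,du,$$

and for $y>0$ the two sides differ by at most $e^y$. Hence, for $t\ge1$,

$$C^{-1}\sigma(-t)=\frac1t+\int_0^1e^{-ut}\psi(u)\,du+O(e^{-t}),$$

with an absolute constant. Writing $\mathcal L\psi(t)=\int(e^{-ut}-2e^{-2ut})\psi(u)\,du$, we get

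$$C^{-1}\big(\sigma(-t)-2\sigma(-2t)\big)=\mathcal L\psi(t)+O(e^{-t}).\tag{2.4}$$

The images under $\mathcal L$ of bounded functions supported in $[1,2]$ are dense in $C[1,3]$. Indeed, if a measure $\mu$ on $[1,3]$ annihilates them, then the entire function $\widehat\mu$ satisfies $\widehat\mu(u)=2\widehat\mu(2u)$. All its Taylor coefficients then vanish, so $\mu=0$.

Let $(g_j)$ be a sequence in which every polynomial with rational coefficients occurs infinitely often. Choose constants $c_j$, and functions $\psi_j$ supported in $[1,2]$ with $|\psi_j|\le1/2$, such that $|g_j-c_j\mathcal L\psi_j|<1/j$ on $[1,3]$. Set $\psi(u)=\sum_{j\ge1}\psi_j(R_ju)$, where $R_0=1$ and $R_{j+1}\ge3R_j$. The summands have disjoint supports in $(0,1)$, and

$$\mathcal L\psi(t)=\sum_jR_j^{-1}\mathcal L\psi_j(t/R_j).$$

Since $|\mathcal L\psi_j(x)|\le2e^{-x}$ for $x\ge0$, (2.4) gives, on $[1,3]$,

$$\frac{R_j}C\big(\sigma(-R_jx)-2\sigma(-2R_jx)\big)=\mathcal L\psi_j(x)+O\Big(R_je^{-R_j/R_{j-1}}+\frac{R_j}{R_{j+1}}\Big).$$

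Choose the $R_j$ to grow so quickly that $c_j$ times the error term tends to zero. A translation of $[1,3]$ to $[-1,1]$ completes the proof. $\square$

## 3. Lower bounds on the number of units

We begin with one variable, where there is a sharp contrast with Theorem 2. The argument is modelled on the count of zeros of Gaussian mixtures in [6].

**Proposition 4.** *If $\sigma$ is a totally positive sigmoid, then $c_1\sigma(w_1x-\theta_1)+c_2\sigma(w_2x-\theta_2)$ has at most two sign changes on $\mathbb R$.*

**Proof.** If $c_1c_2\ge0$ there is no sign change. If $c_1c_2<0$ and $w_1w_2\le0$ the function is monotone. In the remaining case, after renumbering and an affine change of variable, it equals $c_1\sigma(t)+c_2\sigma((t-y_0)/q)$ with $0<q\le1$. By (1.1),

$$\frac{\widehat\Lambda(s)}{\widehat\Lambda(qs)}=e^{\gamma(1-q^2)s^2+\delta(1-q)s}\prod_ke^{(1-q)a_ks}\Big(q+\frac{1-q}{1+a_ks}\Big).$$

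The $k$th factor is the transform of a centred random variable of variance $(1-q^2)a_k^2$. So the quotient is the transform of a probability measure $\mu$. (This is the familiar self-decomposability of these distributions.) Our function therefore equals

$$\int\sigma\big((t-y)/q\big)\,d(c_1\mu+c_2\delta_{y_0})(y).$$

The kernel is totally positive, since $\sigma$ is the convolution of $\Lambda$ with the Heaviside function. If $\mu$ has finite support, then the masses of $c_1\mu+c_2\delta_{y_0}$ have at most two sign changes, and so does the integral [7, Chapter 5]. The general case follows by weak approximation of $\mu$. $\square$

In several variables this is not enough, because units pointing in other directions can contribute a large polynomial. The next result shows that this is all they can contribute.

We say that a sequence $(G_j)$ of smooth functions on a compact interval $I$ *oscillates* if there is an $r_0\ge1$ with the following property: for every $r\ge r_0$ and every nondegenerate interval $J\subset I$, the number of sign changes of $G_j^{(r)}$ in $J$ tends to infinity with $j$. This property passes to subsequences, subintervals and derivatives.

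**Proposition 5.** *Let $d\ge2$ and $\sigma\in C^\infty(\mathbb R)$. If $\nu_n(\sigma)<(k+1)n$, then some sequence of univariate networks with $k$ units oscillates.*

**Proof.** We use difference operators, a standard tool for ridge functions [14]. Let $g\in C[-1,1]$ be nowhere differentiable, and let $f(\mathbf x)=\sum_{i=1}^ng(\mathbf u^i\cdot\mathbf x)$, where the unit vectors $\mathbf u^i$ are pairwise nonparallel. Take networks $F_j\to f$ with $\nu_n(\sigma)$ units. Write each weight as a multiple of a unit vector, its *direction*, and pass to a subsequence along which all directions converge. For some $\mathbf u=\mathbf u^i$, at most $k$ of the limits equal $\pm\mathbf u$.

Write $F_j-f=A_j+B_j$, where $A_j$ is the sum of these at most $k$ units and $-g(\mathbf u\cdot\mathbf x)$. By adding a zero ridge function in another direction we may assume that $B_j$ has at least one term. For large $j$, the directions in $A_j$ are uniformly nonparallel to those in $B_j$. So for each pair $(\mathbf v,\mathbf v')$ of directions, the first from $A_j$ and the second from $B_j$, we can write

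$$\mathbf u=\mathbf y+\mathbf z,\qquad\mathbf y\perp\mathbf v,\quad\mathbf z\perp\mathbf v',$$

with $\mathbf y$ and $\mathbf z$ bounded independently of $j$.

Let $r_0$ be the number of such pairs. Let $T_{\mathbf z}$ denote translation by $\mathbf z$, and put $\Delta_{\mathbf z}=T_{\mathbf z}-1$. Expand $\Delta_{\tau\mathbf u}^{r_0}$ by using

$$\Delta_{\tau\mathbf u}=\Delta_{\tau\mathbf y}T_{\tau\mathbf z}+\Delta_{\tau\mathbf z}$$

once for each pair. If a term of the expansion contains a factor $\Delta_{\tau\mathbf y}$ for every $\mathbf v$, then it annihilates $A_j$. If it contains no such factor for some $\mathbf v$, then it contains a factor $\Delta_{\tau\mathbf z}$ for every $\mathbf v'$, and it annihilates $B_j$. Thus

$$|\Delta_{\tau\mathbf u}^{r_0}A_j(\mathbf x)|\le4^{r_0}\|F_j-f\|_{C(B^d)}$$

for $\mathbf x$ and $\tau$ in fixed neighbourhoods of the origin.

Whitney's theorem [18] states that the distance of a continuous function on an interval from the polynomials of degree less than $r_0$ is at most a constant, depending only on $r_0$, times the supremum of its $r_0$th differences. Apply it to $x\mapsto A_j(x\mathbf u)$. We obtain an interval $I$, networks $G_j$ with $k$ units, and polynomials $P_j$ of degree less than $r_0$, such that $G_j+P_j\to g$ uniformly on $I$.

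Suppose that $r\ge r_0$ and that, along a subsequence, $G_j^{(r)}$ has boundedly many sign changes in $J$. Along a further subsequence it has one fixed sign on a fixed subinterval. There the distribution $g^{(r)}$ has one sign, and so is a measure. Then $g$ is locally of bounded variation, and hence differentiable almost everywhere, on that subinterval. This is a contradiction. $\square$

We must now control high derivatives of two totally positive units, possibly with opposite orientations. For this we need the behaviour of $\Lambda$ at infinity.

Let $\Lambda$ be an analytic PF density. Then $\gamma>0$ or infinitely many $a_k$ are nonzero, since otherwise $\prod(1+a_kD)\Lambda$ would be a point mass. Here $D$ denotes differentiation. Hence $\widehat\Lambda$ decays faster than any power, uniformly in vertical strips.

The numbers $\lambda=1/a_k$ with $a_k>0$ will be called the *exponents* at $+\infty$, and their multiplicities are denoted by $m_\lambda$. Moving the inversion contour to the left gives, for any $A>0$ which is not an exponent,

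$$\Lambda(t)=\sum_{\lambda<A}p_\lambda(t)e^{-\lambda t}+O(e^{-At}),\qquad t\to+\infty.\tag{3.1}$$

This expansion may be differentiated any number of times. The polynomial $p_\lambda$ has degree $m_\lambda-1$ and leading coefficient

$$C_\lambda=\frac1{(m_\lambda-1)!}\lim_{s\to-\lambda}(s+\lambda)^{m_\lambda}\widehat\Lambda(s).\tag{3.2}$$

Exponents at $-\infty$ are defined by reflection. We call an end of $\mathbb R$ *exponential* if it has exponents, and *Gaussian* if it has none. The expansion (3.1) and the leading asymptotics at a Gaussian end are classical (see [5]). What we need beyond them is mainly the statement about $\kappa''$ below.

**Proposition 6.** *Let $\Lambda$ be an analytic PF density and $r\ge0$. Put $h=\Lambda^{(r)}$, $\varphi=\log|h|$ and $\kappa=h/h'=1/\varphi'$. The following hold at each end.*

(a) *With $v=\Lambda'/\Lambda$, we have $\Lambda^{(k)}\sim v^k\Lambda$ for every $k$. Moreover $|v|$ tends to the least exponent at an exponential end, and to $\infty$ at a Gaussian end.*

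(b) *The functions $h,h',\varphi''$ and $\kappa''$ are eventually nonzero, and $\kappa'\to0$.*

(c) *The quotient $|\varphi'''|/|\varphi''|^{3/2}$ tends to zero at a Gaussian end, and is eventually bounded away from zero at an exponential end.*

**Proof.** *Gaussian end.* We may assume that the end is $-\infty$, so that all $a_k\ge0$. For $\operatorname{Re}z>0$ let $\Theta=\log\widehat\Lambda$. Then

$$\Theta'(z)=2\gamma z+\delta+\sum_k\frac{a_k^2z}{1+a_kz}.$$

As $s\to+\infty$, $\Theta'(s)$ increases to $\infty$. (Otherwise $\gamma=0$ and $\sum a_k<\infty$, and $\Lambda$ would vanish on a half-line.) So each sufficiently negative $t_0$ equals $-\Theta'(s)$, where $s\to\infty$ as $t_0\to-\infty$. Put $\tau=\Theta''(s)^{1/2}$ and $\varepsilon=1/(s\tau)$. Then

$$\varepsilon^{-2}=2\gamma s^2+\sum_k\Big(\frac{a_ks}{1+a_ks}\Big)^2\longrightarrow\infty.$$

For $z=s+i\eta/\tau$ define

$$\chi(\eta)=\frac{\widehat\Lambda(z)e^{zt_0}}{\widehat\Lambda(s)e^{st_0}}=e^{-\gamma\eta^2/\tau^2}\prod_k\frac{e^{i\beta_k\eta}}{1+i\beta_k\eta},\qquad\beta_k=\frac{a_k}{\tau(1+a_ks)}.$$

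We have $\beta_k\le\varepsilon$ and $2\gamma/\tau^2+\sum\beta_k^2=1$. Hence $\chi(\eta)\to e^{-\eta^2/2}$. By concavity of the logarithm,

$$|\chi(\eta)|\le(1+\varepsilon^2\eta^2)^{-1/(2\varepsilon^2)}\le(1+\eta^2/L)^{-L/2}$$

for any fixed $L$, once $\varepsilon^{-2}\ge L$. This justifies dominated convergence below, with any number of derivatives.

With $t=t_0+\tau y$, inversion along $\operatorname{Re}z=s$ gives

$$h(t)=\frac{s^r\widehat\Lambda(s)e^{st}}{2\pi\tau}\int_{\mathbb R}(1+i\varepsilon\eta)^r\chi(\eta)e^{i\eta y}\,d\eta.\tag{3.3}$$

The integral tends to $\sqrt{2\pi}\,e^{-y^2/2}$, uniformly and with all its $y$-derivatives. Thus, at $t_0$,

$$h\sim s^r\Lambda,\qquad\varphi'\sim s,\qquad\varphi''\sim-\tau^{-2},\qquad\varphi'''=o(\tau^{-3}),\qquad\kappa'\sim\varepsilon^2.$$

This proves everything except $\kappa''\ne0$.

For that, let $V(z)=z\Theta'(z)$. A calculation of divided differences gives

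$$V(z)-V(s)-V'(s)(z-s)=(z-s)^2W(z),\qquad W(z)=2\gamma+\sum_k\frac{a_k^2}{(1+a_ks)^2(1+a_kz)}.$$

Here $W(s)>0$, and termwise comparison shows that $|W(z)/W(s)-1|\le\varepsilon|\eta|$. The transform of $(t-\alpha)h'(t)+\beta h(t)$ is

$$-z^r\widehat\Lambda(z)\big(V(z)+\alpha z+r+1-\beta\big).$$

Choose the constants $\alpha,\beta$ so that the last factor is $(z-s)^2W(z)$. Then $(t-\alpha)h'+\beta h$ is given by (3.3) with the additional factor $\eta^2W(z)/\tau^2$ in the integrand. Dividing by $h$ and writing $\omega=W(s)/\tau^2$, we get

$$\Psi(t):=(t-\alpha)\varphi'(t)+\beta=\omega\big(1-y^2+o(1)\big),$$

where the error tends to zero on $|y|\le1$ with all its $y$-derivatives.

Now $\kappa\Psi=t-\alpha+\beta\kappa$. If $\kappa''(t_0)=0$, two differentiations give $2\kappa'\Psi'+\kappa\Psi''=0$ at $t_0$. But at this point $\kappa\Psi''\sim-2\varepsilon\omega/\tau$, whereas $\kappa'\Psi'=o(\varepsilon^2\omega/\tau)$. So $\kappa''(t_0)\ne0$ for all sufficiently negative $t_0$.

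*Exponential end.* We may assume that the end is $+\infty$. Let $\lambda$ be the least exponent and $m$ its multiplicity. From (3.1) we obtain (a), together with $\varphi'\to-\lambda$ and $\varphi''\to0$. If $m\ge2$, then (3.1) also gives $\varphi''\sim-(m-1)/t^2$ and $\varphi'''\sim2(m-1)/t^3$, and (c) follows.

If $m=1$, then $h=e^{-\lambda t}(c+\rho(t))$, where $c\ne0$ and $\rho$ tends to zero with all its derivatives. By (1.1), $\Lambda_1=(1+D/\lambda)\Lambda$ is again an analytic PF density, and $\rho'=\lambda e^{\lambda t}\Lambda_1^{(r)}$. Part (a) is now known at both kinds of end, and we apply it to $\Lambda_1$. The function $v_1=\Lambda_1'/\Lambda_1$ has a limit in $[-\infty,-\lambda)$, and $\rho^{(k+1)}\sim(v_1+\lambda)^k\rho'$. Hence $\rho',\rho'',\rho'''$ are eventually nonzero, with $\rho'=O(\rho'')$ and $\rho''=O(\rho''')$. Therefore $\varphi''\sim\rho''/c$ and $\varphi'''\sim\rho'''/c$, and (c) follows again.

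In both cases $\varphi''$ is eventually nonzero and $\kappa'=-\varphi''/\varphi'^2\to0$. By (c) we have $\varphi''^2=o(\varphi''')$. So $\kappa''=(2\varphi''^2-\varphi'\varphi''')/\varphi'^3$ is eventually nonzero. $\square$

We also use a standard finiteness theorem. The real field, expanded by the restricted analytic functions, the exponential function and the error function, is o-minimal [17]. In an o-minimal structure, the sets in a definable family have a uniformly bounded number of components [3].

**Proposition 7.** *Let $\Lambda$ be an analytic PF density. No sequence*

$$G_j(x)=c_j\Lambda(t_j(x))+c_j^*\Lambda(t_j^*(x)),$$

*with $t_j$ and $t_j^*$ affine, oscillates.*

**Proof.** Suppose that $(G_j)$ oscillates on $I$. We take $r\ge r_0$ and use the notation of Proposition 6.

If only finitely many $a_k$ are nonzero, then $\Lambda$ is a Gaussian, or the convolution of a Gaussian with a piecewise exponential polynomial. It is then definable in the above structure. So the number of sign changes of $G_j^{(r)}$ is bounded, a contradiction. Replacing $\Lambda(t)$ by $\Lambda(-t)$ if necessary, we may therefore assume that there are infinitely many exponents at $+\infty$.

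By analyticity and Proposition 6, $h$ has finitely many zeros, so a single unit cannot oscillate. Thus for large $j$ the coefficients $c_j,c_j^*$ and the slopes $w_j,w_j^*$ of $t_j,t_j^*$ are nonzero, and $t_j\not\equiv t_j^*$.

After passing to a subsequence and a subinterval, each of $t_j,t_j^*$ either converges uniformly or tends uniformly to $+\infty$ or $-\infty$. (For an unbounded sequence, normalize it and avoid the zero of the limit.)

We will often use Rolle's theorem in the following form. If two zero-free functions have a sum with $k$ zeros, then the logarithms of their absolute values agree at $k$ points, and the $i$th derivatives of these logarithms agree at $k-i$ points.

In particular, suppose that $G_j^{(r)}$ has four zeros in an interval on which $hh'$ vanishes at neither $t_j(x)$ nor $t_j^*(x)$. Then $\kappa(t_j)/w_j=\kappa(t_j^*)/w_j^*$ at three points, and so

$$\kappa'(t_j(x))=\kappa'(t_j^*(x))\quad\text{at two points }x.\tag{3.4}$$

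*Case 1: both sequences converge.* Only the restriction of $\Lambda$ to a compact interval is involved. The finiteness theorem bounds the number of sign changes of $G_j^{(r)}$, a contradiction.

*Case 2: only one sequence, say $t_j$, converges.* Let $x_0$ be interior to $I$ and let $t_0=\lim t_j(x_0)$. If the meromorphic function $\kappa'$ vanishes at $t_0$, then $hh'\ne0$ and $hh''=h'^2$ at $t_0$. If this happened for every $r\ge r_0$, the numbers $\Lambda^{(r)}(t_0)$ would form a geometric progression. Then $\Lambda^{(r_0)}$ would be a nonzero exponential function, although it tends to zero at both ends.

So we may choose $r$ such that, in a punctured neighbourhood of $t_0$, $hh'\ne0$ and $|\kappa'|$ is bounded away from zero. On the other hand $\kappa'(t_j^*)\to0$ uniformly. By (3.4), $G_j^{(r)}$ has at most seven zeros in a fixed neighbourhood of $x_0$ for large $j$, a contradiction.

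*Case 3: both sequences tend to the same end.* By Proposition 6(b), $\kappa'$ is injective near that end. Then (3.4) gives $t_j\equiv t_j^*$, a contradiction.

*Case 4: $t_j\to+\infty$ and $t_j^*\to-\infty$, and the end $-\infty$ is Gaussian.* For large $j$ we have $w_j^2\varphi''(t_j)=w_j^{*2}\varphi''(t_j^*)$ at two points. Apply Rolle's theorem to

$$|w_j|^{-1}|\varphi''(t_j)|^{-1/2}-|w_j^*|^{-1}|\varphi''(t_j^*)|^{-1/2}.$$

We find an $x$ for which $|\varphi'''|/|\varphi''|^{3/2}$ takes the same value at $t_j(x)$ and at $t_j^*(x)$. This contradicts Proposition 6(c).

*Case 5: $t_j\to+\infty$ and $t_j^*\to-\infty$, and both ends are exponential.* We show that $\Lambda$ must be symmetric about some point, which returns us to Case 3.

For $q>0$, the PF density $\Lambda^*(t)=q\Lambda(-qt)$ has parameters $\gamma/q^2$ and $-a_k/q$. Choose $q$ so that $\Lambda$ and $\Lambda^*$ have the same least exponent at $+\infty$. After renaming,

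$$G_j=c_j\Lambda(t_j)+c_j^*\Lambda^*(t_j^*),\qquad t_j,\,t_j^*\to+\infty.$$

The logarithmic derivatives of the two terms of $G_j^{(r)}$ agree somewhere, so $\omega_j:=w_j^*/w_j\to1$. Let $\mathcal E$ and $\mathcal E^*$ be the sets of exponents of $\Lambda$ and $\Lambda^*$ at $+\infty$. We mark all quantities belonging to $\Lambda^*$ with a star. For $A>0$ put

$$Q_j(s)=s^r\prod_{\lambda\in\mathcal E,\ \lambda<A}(s+\lambda)^{m_\lambda}\prod_{\lambda\in\mathcal E^*,\ \lambda<A}(s+\omega_j\lambda)^{m_\lambda^*}.$$

These polynomials converge to a polynomial $Q$ whose zeros lie in $(-A,0]$. We have

$$Q_j(w_j^{-1}D)G_j=c_jH_j(t_j)+c_j^*H_j^*(t_j^*),\tag{3.5}$$

where $H_j=Q_j(D)\Lambda$ and $H_j^*=Q_j(\omega_jD)\Lambda^*$. A real first-order factor removes at most one zero. Hence the number of zeros of (3.5) in each subinterval of $I$ tends to infinity.

Let $\lambda$ be the least element of $\mathcal E$ with $\lambda\ge A$. By (3.1), for some $\eta>0$,

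$$H_j(t)=e^{-\lambda t}\big(\pi_j(t)+O(e^{-\eta t})\big),\tag{3.6}$$

uniformly in $j$ and with derivatives. The polynomials $\pi_j$ have degree at most $m_\lambda-1$. They converge to a polynomial of exactly this degree, with leading coefficient $Q(-\lambda)C_\lambda\ne0$.

The analogous formula holds for $H_j^*$ if $\mathcal E^*$ meets $[A,\infty)$. If it does not, then $H_j^*=R_j(D)\Lambda_2$, where the PF density $\Lambda_2=\prod_{\lambda\in\mathcal E^*}(1+D/\lambda)^{m_\lambda^*}\Lambda^*$ has a Gaussian end at $+\infty$, and the polynomials $R_j$ converge without loss of degree. In that event Proposition 6(a) shows that the logarithmic derivative of $H_j^*$ tends to $-\infty$, uniformly for large $j$.

The logarithmic derivatives of the two terms of (3.5) agree somewhere, and $\omega_j\to1$. So $\mathcal E^*$ does meet $[A,\infty)$, and its least element there is $\lambda$. Since $A$ is arbitrary, $\mathcal E^*=\mathcal E$.

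Now take $A=\lambda\in\mathcal E$. By (3.6), the function

$$\Phi_{j,\lambda}=\log\Big|\frac{c_jC_\lambda}{c_j^*C_\lambda^*}\Big|+(m_\lambda-1)\log t_j-(m_\lambda^*-1)\log t_j^*-\lambda(t_j-t_j^*)$$

tends to zero uniformly on the zeros of (3.5). Let $I'$ be the middle third of $I$. As $t_j$ and $t_j^*$ are affine and positive on $I$, their logarithms have derivatives bounded by $3/|I|$ on $I'$. There are zeros of (3.5) near both endpoints of $I'$, so the slope of $t_j-t_j^*$ is bounded too. The $\Phi_{j,\lambda}$ are thus uniformly Lipschitz on $I'$. Since the zeros become dense, $\Phi_{j,\lambda}\to0$ uniformly on $I'$.

Subtracting these relations for two values of $\lambda$ gives $t_j-t_j^*=O(\log t_j+\log t_j^*)$. Hence $t_j/t_j^*\to1$ uniformly on $I'$. The second derivatives of the logarithms of the two terms of (3.5) agree at some point of $I'$, and there

$$(m_\lambda-1+o(1))\frac{w_j^2}{t_j^2}=(m_\lambda^*-1+o(1))\frac{w_j^{*2}}{t_j^{*2}}.$$

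So $m_\lambda=m_\lambda^*$. At a fixed $x\in I'$ we now have

$$\log|C_\lambda/C_\lambda^*|=\lim_{j\to\infty}\Big(\lambda\big(t_j(x)-t_j^*(x)\big)-\log|c_j/c_j^*|\Big).$$

Therefore $\log|C_\lambda/C_\lambda^*|$ is an affine function of $\lambda$ on the infinite set $\mathcal E$.

We have shown that $\Lambda$ and $\Lambda^*$ have the same positive parameters $a_k$, with the same multiplicities. Their negative parameters are consequently $-qa_k$ and $-a_k/q$ respectively, for $a_k>0$. Put $u(z)=z-\log(1+z)$. By (1.1) and (3.2),

$$\log|C_\lambda/C_\lambda^*|=\gamma(1-q^{-2})\lambda^2+(\delta^*-\delta)\lambda+\sum_{a_k>0}\big(u(qa_k\lambda)-u(a_k\lambda/q)\big).$$

The second derivative of $\lambda\mapsto u(c\lambda)$ is $(\lambda+1/c)^{-2}$, which increases strictly with $c>0$. So the right-hand side is strictly convex on $(0,\infty)$ if $q>1$, and strictly concave if $q<1$. It follows that $q=1$. Then $\Lambda^*$ is a translate of $\Lambda$, and Case 3 applies. $\square$

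We can now prove (1.2).

**Theorem 8.** *Let $d\ge2$ and $n\ge1$. Every bell-shaped sigmoid satisfies $\nu_n(\sigma)\ge2n$, and every analytic totally positive sigmoid satisfies $\nu_n(\sigma)\ge3n$. The entire sigmoids of Theorems 3 and 2, respectively, give equality for all such $n$ and $d$.*

**Proof.** If $\sigma$ is bell-shaped, then the $r$th derivative of one unit has at most $r-1$ sign changes. Proposition 5 with $k=1$ gives the first bound.

Suppose that $\sigma$ is analytic and totally positive, and that $\nu_n(\sigma)<3n$. Proposition 5 with $k=2$ gives an oscillating sequence of networks with two units. The sequence of their derivatives contradicts Proposition 7. The statements about equality now follow from Theorems 2 and 3. $\square$

**Remark.** The proof identifies a target which requires the full number of units for every such $\sigma$. It is $\sum_{i=1}^ng(\mathbf u^i\cdot\mathbf x)$, for any continuous nowhere differentiable $g$ and any pairwise nonparallel directions.

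## 4. Two hidden layers

Theorem 4 of [13] holds, with the same architecture, for a totally positive activation function.

**Theorem 9.** *Let $\sigma$ be as in Theorem 2. The functions*

$$\sum_{i=1}^{6d+3}c_i\,\sigma\Big(\sum_{j=1}^{3d}c_{ij}\,\sigma(\mathbf w^{ij}\cdot\mathbf x-\theta_{ij})-\theta_i\Big)$$

*are dense in $C([0,1]^d)$. For the sigmoid of Theorem 3, the numbers $6d+3$ and $3d$ may be replaced by $4d+2$ and $2d$.*

**Proof.** We follow the argument of [13]. By Kolmogorov's superposition theorem (see [13, Theorem 5]), each $f\in C([0,1]^d)$ has the form

$$f(\mathbf x)=\sum_{i=1}^{2d+1}g\Big(\sum_{j=1}^d\phi_{ij}(x_j)\Big),$$

where $g$ and the $\phi_{ij}$ are continuous on $[0,1]$, and the inner sums take values in $[0,1]$. First replace $g$ by a network $G$ with three units, accurate to within $\varepsilon/(4d+2)$ on $[0,1]$. The function $G$ is uniformly continuous on $\mathbb R$. So we can next replace each $\phi_{ij}$ by a network with three units, while changing the total by less than $\varepsilon/2$. For the second assertion, use two units throughout. $\square$

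**Remark.** As in [13], the inner parameters depend on $i$. The first layer therefore contains up to $3d(2d+1)$ distinct units (compare [2]), and we make no claim of optimality here. We also do not know whether an analytic totally positive sigmoid with $\nu_1(\sigma)<\infty$ can satisfy $\sigma(t)+\sigma(-t)=1$. Our construction takes place at a Gaussian end, and the only symmetric PF densities having such an end are the normal densities.
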